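\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\KK}{\mathfrak{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Upper-Linearizability Characterizes\\ Decentralized Up-Concave Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper-linearizability is a known sufficient condition for decentralized online maximization with sublinear approximate regret. We prove that for up-concave objectives it is also necessary. Consider the non-monotone up-concave functions, or the monotone $\gamma$-weakly up-concave functions, over any family of convex sets that is closed under splitting coordinates. Let $\alpha^\star$ be the best upper-linearization coefficient. A projection-free algorithm has $\alpha^\star$-regret $O(T^{1-\theta/2})$ with $O(T^\theta)$ communications. For every $\alpha>\alpha^\star$, a constant number of agents must exchange $2^{\Omega(n)}$ bits in dimension $n$ or suffer linear $\alpha$-regret. This holds on every network, for smooth objectives that do not change over time, and for agents that know their own objectives and have unlimited computing power. The proof turns any obstruction to linearization into an instance of set disjointness, with no loss in the coefficient. In particular, the coefficients $1-e^{-\gamma}$ and $(1-p)/4$ of existing decentralized algorithms cannot be improved with subexponential communication.
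\end{abstract}

\section{Introduction}
\label{sec:intro}

Networks of controllers, sensors and data centers often have to agree on one decision whose value is a sum of private objectives. A node may have an accurate model of its own objective and ample computing power, while the links between nodes carry little data. When returns diminish, the objectives are naturally up-concave, that is, concave along nonnegative directions. This class contains the concave and the DR-submodular functions. Guarantees for it take the form of $\alpha$-regret, which compares the reward with an $\alpha$ fraction of the optimum. Over a long horizon the coefficient $\alpha$ matters more than the regret rate, since any loss in $\alpha$ is paid in every round.

Early decentralized algorithms treated one function class at a time \citep{zhu21,zhang23,liao23}. \citet{lu25} gave a single projection-free algorithm for classes that are \emph{upper-linearizable} in the sense of \citet{pa24}. In such a class an agent can summarize its objective at the current state by one vector, and the coefficient of the linearization becomes the coefficient of the regret. Later work improved the rates and the dependence on the network \citep{wan26,lu26}.

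These results leave open how much is lost by insisting on a linearization. One vector is a very special message. Agents could also send Hessians, polynomial approximations or lists of good solutions. For quadratic objectives, for example, they can exchange the objectives themselves and reach $\alpha=1$. The usual evidence that a coefficient is optimal is NP-hardness or an oracle lower bound. Both limit what one agent can find out about its own function, so neither answers this question.

We show that for up-concave objectives nothing is lost. \textbf{The best coefficient attainable with subexponential communication equals the best upper-linearization coefficient.} This is a converse to the main theorem of \citet{lu25} for the objective classes studied there. It holds for every constraint family that is closed under splitting coordinates, including families whose best coefficient is not known numerically. Table~\ref{tbl:summary} lists some consequences.

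\begin{table}[ht]
\small
\caption{Coefficients for decentralized online up-concave maximization}
\label{tbl:summary}
\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Objectives & Sets & \citet{lu25} & Communication threshold\\
\hline
monotone, $\gamma$-weak & $0\in\K$ & $1-e^{-\gamma}$ & $1-e^{-\gamma}$\\
monotone, $\gamma$-weak & general & $\gamma^2/(1+\gamma^2)$ & $1-e^{-\gamma}$\\
monotone, $\gamma=1$ & $\sum_i x_i\le d/b$ & $1-1/e$ & $1-(1-1/b)^b$\\
non-monotone & $\min_{z\in\K}\|z\|_\infty\le p$ & $(1-p)/4$ & $(1-p)/4$\\
non-monotone & down-closed & $1/4$ & in $[1/e,\ 2\sqrt3-3]$\\
\hline
any of the above & Assumption~\ref{asm:refine} & & $\alpha^\star$ (Theorem~\ref{thm:main})\\
\hline
\end{tabular}
\end{center}
Polynomial communication suffices at the threshold, and exponential communication is necessary above it. Here $b\ge2$ is an integer. The achievable numbers come from known arguments; our contribution is the converse. The two entries in the second row differ because our agents know their objectives on the whole cube, whereas \citet{lu25} query only feasible points.
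\end{table}

Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{A Characterization of Decentralized Approximability.} Theorem~\ref{thm:main} shows that the best linearization coefficient $\alpha^\star$ is attained, gives a formula for it, and proves that every larger coefficient requires $2^{\Omega(n)}$ bits.
\item \textbf{A Lossless Lifting Theorem.} Theorem~\ref{thm:lift} turns any finite obstruction to linearization into up-concave functions with exponentially many peaks. Any subset of the peaks can be switched on, and each has the full height of the obstruction.
\item \textbf{Tight Coefficients from Small Examples.} A communication lower bound now reduces to a calculation with concave envelopes (Section~\ref{sec:apps}). The bound $(1-p)/4$ follows from the function $z_1(1-z_2)$ on a line segment.
\end{enumerate}

\noindent\textbf{Technical Novelty}
\begin{enumerate}[leftmargin=*]
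\item Peaks of full height are wide, so they overlap, and adding them destroys up-concavity. A product construction combines peaks exactly, but its dimension is exponential in their number. We need the opposite relation. We therefore apply the product at each point only to the boundedly many peaks that have noticeable influence there.
\item The set of influential peaks changes with the point, and switching a peak on creates curvature. Slower switching reduces this curvature but increases the number of peaks in transition. We bound the total error in operator norm, independently of that number (Lemmas~\ref{lem:frozen} and~\ref{lem:switch}).
\item Monotonicity is an entrywise condition on the gradient, which our error bounds do not control. We restore it by minimizing over order-preserving substitutions. For $\gamma<1$ we also use hypercontractivity.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} presents the characterization and Section~\ref{sec:apps} applies it. The appendices contain the remaining proofs.

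\section{Related Works}
\label{sec:related}

{\bf Decentralized Online Upper-Linearizable Optimization:}
\citet{pa24} introduced upper-linearizable classes and linearized three families of up-concave problems. \citet{lu25} obtained decentralized regret $O(T^{1-\theta/2})$ with $O(T^\theta)$ communications and $O(T^{2\theta})$ linear optimization calls. \citet{wan26} improved the regret through reductions to decentralized convex optimization, and \citet{lu26} obtained $\tilde O(\sqrt T)$ regret with a separation oracle. The algorithmic half of our theorem is a simple variant of the method of \citet{lu25}, and we claim no better rate.

{\bf Optimal Coefficients in Oracle Models:}
The symmetry gap of \citet{vondrak13} is the standard source of query lower bounds. It underlies the bound $(1-p)/4$ of \citet{mf23}. For DR-submodular functions on down-closed sets, \citet{chen26} identify the exact query threshold by duality with first-order comparisons. That result is the closest to ours in spirit. Its hard instances hide one partition, which an agent who knows its objective can simply announce, so they give no exponential communication bound. \citet{ad26} show that $2\sqrt3-3$ is the best coefficient of a deterministic linearization for that class. Their upper bound averages the linearization inequality over comparators. We show that every obstruction of this type binds all decentralized algorithms for up-concave objectives. Our formula for $\alpha^\star$ is related to the correlation gap \citep{adsy10} and to oblivious rounding \citep{fft16}.

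{\bf Communication Complexity of Approximation:}
Reductions from multi-party disjointness to welfare problems go back to \citet{nisan02}. For submodular welfare, \citet{dv13} built multi-peak functions and proved a communication bound of $1-1/(2e)$, compared with the value-query threshold $1-1/e$. Some loss is unavoidable in that problem \citep{fv10}. Our construction borrows the product test that turns an integrality gap into a dictatorship test \citep{rag08}, the use of noisy influences \citep{od14}, and the slow cutoff that \citet{vondrak13} uses to hide a single peak.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations and Definitions}

Let $Q_d=[0,1]^d$. Vector inequalities and the product $\odot$ are entrywise. For $0<\gamma\le1$, a $C^1$ function $f:Q_d\to\R$ is \emph{$\gamma$-weakly up-concave} if
\begin{equation}\label{eq:uc}
\gamma\ip{\nabla f(y)}{y-x}\le f(y)-f(x)\le\gamma^{-1}\ip{\nabla f(x)}{y-x}\qquad\text{whenever }x\le y .
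\end{equation}
For $\gamma=1$ this says that $f$ is concave on every segment with comparable endpoints. Let $\UC_d$ be the nonnegative functions satisfying \eqref{eq:uc} with $\gamma=1$. Let $\MC^\gamma_d$ be the nonnegative nondecreasing functions satisfying \eqref{eq:uc}. Throughout, $\F=(\F_d)_{d\ge1}$ is either $\UC$ or $\MC^\gamma$. Both are closed under nonnegative linear combinations. Both are also closed under affine substitutions that map a cube into a cube and have an entrywise nonnegative linear part.

For a matrix $X\in[0,1]^{d\times m}$, let $\bar X\in Q_d$ be its vector of row means. The \emph{$m$-th refinement} of $\K\subseteq Q_d$ is
\[
\K^{(m)}=\{X\in[0,1]^{d\times m}:\bar X\in\K\}\subseteq Q_{dm}.
\]
On $d\times m$ matrices we use the normalized norms $\|U\|^2=\frac1m\sum_{i,u}U_i(u)^2$ and $\|U\|_1=\frac1m\sum_{i,u}|U_i(u)|$. The ordinary Euclidean norm is $|\cdot|$.

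\begin{assumption}\label{asm:refine}
$\KK$ is a nonempty family of nonempty compact convex subsets of cubes, and it contains all refinements of its members.
\end{assumption}

Examples are all convex sets, the sets containing the origin, the down-closed sets, the cubes, the cardinality constraints, and the refinements of any single set. Some assumption that lets the dimension grow is needed, since in a fixed dimension the agents can exchange tables of values.

\subsection{Upper-Linearizable Functions}

Following \citet{pa24}, $\F_d$ is \emph{upper-linearizable on $\K$ with coefficient $\alpha\in(0,1]$} if there are $h:\K\to\K$, $\g:\F_d\times\K\to\R^d$ and $\beta>0$ with
\begin{equation}\label{eq:ul}
\alpha f(y)-f(h(x))\le\beta\ip{\g(f,x)}{y-x}\qquad(f\in\F_d,\ x,y\in\K).
\end{equation}
Let $\alpha^\star=\alpha^\star(\F,\KK)$ be the supremum of the $\alpha$ for which this holds on every $\K\in\KK$, and $0$ if there is none. Define the concave envelope and the \emph{envelope ratio} by
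\[
f^+(s)=\max\{\E f(y): y\in Q_d\text{ random},\ \E y=s\},\qquad
\sigma(\K)=\inf_{s\in\K}\ \max_{x\in\K}\ \inf_{f\in\F_d:\,f^+(s)>0}\frac{f(x)}{f^+(s)} .
\]
The innermost infimum is upper semicontinuous in $x$, so the maximum exists. Constant functions show that $\sigma(\K)\le1$.

\begin{lemma}\label{lem:env}
Let $\K\subseteq Q_d$ be nonempty, compact and convex.
\begin{enumerate}[label=(\alph*)]
\item There are $h$ and $\g$ for which \eqref{eq:ul} holds with $\alpha=\sigma(\K)$ and $\beta=1$, for all $x\in\K$ and all $y\in Q_d$. If $f$ is $M_1$-Lipschitz, then $\|\g(f,x)\|_\infty\le M_1$.
\item If $\sigma(\K)<\alpha_1$, there are $s\in\K$, a finite set $\WW\subset\F_d$ of $C^\infty$ functions, and finitely supported distributions $D_f$ on $Q_d$ such that
\begin{equation}\label{eq:witness}
\E_{y\sim D_f}\,y=s\quad\text{and}\quad\E_{y\sim D_f}f(y)=1\qquad(f\in\WW),
\end{equation}
and $\min_{f\in\WW}f(x)<\alpha_1$ for every $x\in\K$.
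\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{apdx:easy}.

\subsection{Problem Formulation}

There are $N$ agents on a connected graph, and all of them know $\K$. In round $t$, agent $j$ plays $x_t^j\in\K$ and then learns its objective $f_{t,j}\in\F_d$. The objectives are fixed in advance. As in \citet{lu25}, each action is evaluated on the average objective:
\[
\mathcal R^j_\alpha=\alpha\max_{y\in\K}\frac1N\sum_{t=1}^T\sum_{j'=1}^Nf_{t,j'}(y)-\frac1N\sum_{t=1}^T\sum_{j'=1}^Nf_{t,j'}(x_t^j).
\]
An agent learns its objective on the whole cube, and local computation and shared randomness are free. The cost of an algorithm is the worst-case total number of bits sent. For the lower bound we let every agent see every message, which covers all networks. As usual, the transcript and the shared randomness determine who speaks and when.

In \emph{$N$-party disjointness}, agent $j$ holds $S_j\subseteq[L]$. The sets are promised either to be pairwise disjoint or to have a common element. Deciding which, with error at most $1/3$, requires $\Omega(L/N^2)$ bits \citep{bjks04}.

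\subsection{Set Oracles}

A linear optimization oracle (LOO) maximizes a linear function over $\K$. Let $R=\max_{x\in\K}|x|$. We use the infeasible projection of \citet{gk22}, in the form of \citet[Lemma~1]{liao23}. Given $x_0\in\K$, $y_0\in\R^d$ and $0<\epsilon\le R^2$, it returns $(x,y)=\mathcal O_{IP}(x_0,y_0,\epsilon)$ with
\begin{equation}\label{eq:ip}
x\in\K,\qquad |x-y|^2\le3\epsilon,\qquad |y-z|\le|y_0-z|\quad\text{for all }z\in\K .
\end{equation}
It makes $O(R^2/\epsilon)$ LOO calls when $|x_0-y_0|^2=O(\epsilon)$.

\section{Main Result for Decentralized Online Up-Concave Maximization}
\label{sec:main}

\subsection{Algorithm}

Algorithm~\ref{alg:main} uses the blocks and infeasible projections of \citet{lu25}, with the maps of Lemma~\ref{lem:env}(a). Their analysis requires $\g$ to be Lipschitz in the state, which an optimal $\g$ need not be. We therefore replace gossip by summation over a spanning tree, so that all agents hold the same state. We assume that the block size $K$ divides $T$.

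\begin{algorithm}[ht]
\caption{Decentralized ascent with an optimal linearization}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\K$, $T$, block size $K$, Lipschitz bound $M_1$, maps $h$ and $\g$
\STATE Set $\eta_0=R/(M_1\sqrt{dKT})$, $\epsilon=R^2K/T$, and a common point $x_1=y_1\in\K$
\FOR{$b=1,\dots,T/K$}
\STATE Every agent plays $h(x_b)$ in the $K$ rounds of block $b$
\STATE Agent $j$ sums $\g(f_{t,j},x_b)$ over the block and rounds each entry toward zero to a multiple of $M_1K\sqrt{K/T}$
\STATE The agents compute the average $v_b$ of the rounded vectors over a spanning tree
\STATE $(x_{b+1},y_{b+1})\gets\mathcal O_{IP}(x_b,\ y_b+\eta_0v_b,\ \epsilon)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Result and Analysis}

\begin{theorem}\label{thm:main}
Let $\F$ be $\UC$ or $\MC^\gamma$, and let $\KK$ satisfy Assumption~\ref{asm:refine}.
\begin{enumerate}[label=(\roman*)]
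\item $\alpha^\star=\inf_{\K\in\KK}\sigma(\K)$.
\item Let $\K\in\KK$ lie in $Q_d$, let the objectives be $M_1$-Lipschitz, and let $K=T^{1-\theta}$ with $\theta\in[0,1]$. Algorithm~\ref{alg:main} gives every agent
\[
\mathcal R^j_{\alpha^\star}\le7RM_1\sqrt d\;T^{1-\theta/2}.
\]
It sends $O(NdT^\theta\log(2NT^\theta))$ bits, and its updates make $O(T^{2\theta})$ LOO calls per agent.
\item For every $\alpha\in(\alpha^\star,1]$ there are $\K\in\KK$, $\K\subseteq Q_d$, and constants $c,\delta,C_0,N_0>0$ with the following property. Fix $N\ge N_0$, let $m$ be large enough, and put $n=dm$. For every horizon $T$, every agent $j$, and every randomized algorithm on $\K^{(m)}$ that sends at most $2^{cn}$ bits, there are objectives in $\F_n$ with
\[
\E\,\mathcal R^j_\alpha\ge\delta T .
\]
These objectives are $C^\infty$, do not depend on $t$, are bounded by $C_0$, and are $C_0$-Lipschitz for $\|\cdot\|$.
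\end{enumerate}
\end{theorem}

The instances in (iii) have $RM_1=O(1)$. On them, any fixed average regret is reached with polynomially many bits at coefficient $\alpha^\star$, while average regret below $\delta$ takes exponentially many at coefficient $\alpha$. Part (ii) does not assert that $h$ and $\g$ can be evaluated efficiently.

Parts (i) and (ii) are proved in Appendix~\ref{apdx:easy}. Part (iii) rests on the next theorem, which is proved in Appendix~\ref{apdx:lift}.

\begin{theorem}[Lossless lifting]\label{thm:lift}
Let $s\in Q_d$. Let $\WW\subset\F_d$ be a nonempty finite set of $C^\infty$ functions, with finitely supported distributions satisfying \eqref{eq:witness}. There is $C_0$ such that for every $\varepsilon\in(0,1)$ there is $c>0$ for which the following holds for all large $m$. There are $L\ge2^{cm}$ matrices $P^1,\dots,P^L\in[0,1]^{d\times m}$ with row means $s$, and $C^\infty$ functions $H_S\in\F_{dm}$, one for each $S\subseteq[L]$, such that:
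\begin{enumerate}[label=(\alph*)]
\item $H_S$ is bounded by $C_0$ and is $C_0$-Lipschitz for $\|\cdot\|$;
\item $H_S(P^\ell)\ge1-\varepsilon$ for every $\ell\in S$;
\item if $S_1,\dots,S_N$ are pairwise disjoint, then for every $X\in[0,1]^{d\times m}$,
\[
\frac1N\sum_{j=1}^NH_{S_j}(X)\le\min_{f\in\WW}f(\bar X)+\frac{C_0}N+\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Choose $\alpha_1\in(\alpha^\star,\alpha)$ and put $\Delta=\alpha-\alpha_1$. By (i), some $\K\in\KK$ has $\sigma(\K)<\alpha_1$. Apply Lemma~\ref{lem:env}(b), and then Theorem~\ref{thm:lift} with $\varepsilon=\Delta/8$. Set $N_0=8C_0/\Delta$ and $\delta=\Delta/8$.

Given a disjointness instance, agent $j'$ uses the objective $H_{S_{j'}}$ in every round. Let $H$ be the average of these objectives. If the sets are pairwise disjoint, then $H\le\alpha_1+\Delta/4$ on all of $\K^{(m)}$. If they share an element $\ell$, then $P^\ell\in\K^{(m)}$ and $H(P^\ell)\ge1-\Delta/8$.

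Suppose that an algorithm sends at most $\Gamma$ bits and has $\E\mathcal R^j_\alpha<\delta T$ on all these instances. Let $X$ be the action of agent $j$ in a uniformly random round. In the intersecting case,
\[
\E H(X)\ge\alpha(1-\Delta/8)-\Delta/8\ge\alpha_1+3\Delta/4 .
\]
Since $H\le C_0$, we then have $H(X)\ge\alpha_1+\Delta/2$ with probability at least $\Delta/(4C_0)$.

Agent $j$ announces a point of the cube within $\|\cdot\|$-distance $\Delta/(20C_0)$ of $X$, which takes $O(n)$ bits. Every agent announces its value at that point to accuracy $\Delta/20$. This determines $H(X)$ to within $\Delta/10$. The agents repeat the experiment $O(C_0/\Delta)$ times and answer ``intersecting'' if some estimate exceeds $\alpha_1+3\Delta/8$. They never err on disjoint inputs, and they err with probability at most $1/3$ on the others. Hence $\Gamma+n+N=\Omega(L/N^2)$. Since $L$ is exponential in $n$, the claim follows after decreasing $c$.
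\end{proof}

\begin{remark}
Randomizing $h$ cannot raise the coefficient. Suppose that for every $\K\in\KK$ and $s\in\K$, some random $x\in\K$ satisfies $\E f(x)\ge\alpha f^+(s)$ for all $f\in\F_d$. The proof of (ii) then goes through in expectation with coefficient $\alpha$, so (iii) gives $\alpha\le\alpha^\star$.
\end{remark}

\section{Applications to Monotone and Non-monotone Up-Concave Optimization}
\label{sec:apps}

By Theorem~\ref{thm:main}, a communication threshold is found by estimating $\sigma$. Appendix~\ref{apdx:apps} does this for the following cases.

\begin{corollary}[Monotone objectives]\label{cor:mono}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\KK$ satisfies Assumption~\ref{asm:refine} and contains $\{x\in Q_d:\sum_ix_i\le1\}$ for all $d$, then $\alpha^\star(\MC^\gamma,\KK)=1-e^{-\gamma}$.
\item Let $b\ge2$ be an integer and let $\KK$ consist of the sets $\{x\in Q_d:\sum_ix_i\le d/b\}$, $d\ge1$. Then $\alpha^\star(\MC^1,\KK)=1-(1-1/b)^b$.
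\end{enumerate}
\end{corollary}

\begin{corollary}[Non-monotone objectives]\label{cor:non}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $p\in[0,1]$ and the convex sets with $\min_{z\in\K}\|z\|_\infty\le p$, we have $\alpha^\star(\UC,\KK)=(1-p)/4$.
\item For the down-closed convex sets, $1/e\le\alpha^\star(\UC,\KK)\le2\sqrt3-3$.
\end{enumerate}
\end{corollary}

\section{Conclusions}

For up-concave objectives, a coefficient is attainable with subexponential communication exactly when the class is upper-linearizable with that coefficient. Richer messages and more local computation cannot improve on the framework of \citet{lu25} in this respect. The search for the best coefficient therefore reduces to evaluating the envelope ratio.

We have not proved the same equivalence for the smaller class of DR-submodular functions. Our construction controls the Hessian error in operator norm, whereas DR-submodularity constrains each entry. That case remains open here, as does the numerical value of $\alpha^\star$ in Corollary~\ref{cor:non}(b).

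\appendix

\section{Proofs of Lemma~\ref{lem:env} and Theorem~\ref{thm:main}(i)--(ii)}
\label{apdx:easy}

\subsection{An auxiliary lemma}

\begin{lemma}\label{lem:smooth}
Let $H:Q_n\to[0,\infty)$ be Lipschitz, and nondecreasing if $\F=\MC^\gamma$. Suppose that for almost every $x$ and every $u\ge0$,
\begin{equation}\label{eq:ae}
H(x+u)-H(x)\le\gamma^{-1}\ip{\nabla H(x)}u,\qquad H(x)-H(x-u)\ge\gamma\ip{\nabla H(x)}u,
\end{equation}
each whenever its arguments lie in $Q_n$. Then $H$ is a uniform limit of $C^\infty$ members of $\F_n$ whose suprema and Lipschitz constants are at most those of $H$.
\end{lemma}

\begin{proof}
Let $z$ have a smooth density with compact support in the open cube, and put $H^t(x)=\E H((1-t)x+tz)$ for $0<t<1$. This convolution is smooth, and $\nabla H^t(x)=(1-t)\E\nabla H((1-t)x+tz)$. Apply \eqref{eq:ae} at $(1-t)x+tz$ with increment $(1-t)u$ and take expectations. This gives \eqref{eq:uc} for $H^t$. The other properties pass to $H^t$ directly, and $H^t\to H$ uniformly as $t\to0$.
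\end{proof}

\subsection{Proof of Lemma~\ref{lem:env}}

(a) Let $f$ be $M_1$-Lipschitz and let $\E y=s$. To raise the $i$-th mean from $s_i$ to $s_i'$, replace $y_i$ by $y_i+\frac{s_i'-s_i}{1-s_i}(1-y_i)$. To lower it, multiply $y_i$ by $s_i'/s_i$. Either change moves $y$ by $|s_i'-s_i|$ in expectation. So the concave function $f^+$ is $M_1$-Lipschitz for the $\ell_1$ norm.

The formula $\max_{y\in Q_d}\{f^+(y)-M_1\sum_i|x_i-y_i|\}$ extends $f^+$ to $\R^d$ with both properties. Hence $f^+$ has a supergradient $v$ with $\|v\|_\infty\le M_1$ at each $x\in Q_d$. Let $h(x)$ attain the maximum in the definition of $\sigma=\sigma(\K)$ for the state $s=x$, and put $\g(f,x)=\sigma v$. Then
\[
\sigma f(y)\le\sigma f^+(x)+\sigma\ip v{y-x}\le f(h(x))+\ip{\g(f,x)}{y-x}.
\]

(b) There is $s\in\K$ such that each $x\in\K$ has some $f\in\F_d$ with $f(x)<\alpha_1f^+(s)$. This strict inequality survives uniform approximation, so by Lemma~\ref{lem:smooth} we may take $f$ smooth. Scale $f$ so that $f^+(s)=1$. By Carath\'eodory's theorem a finitely supported $D_f$ attains $f^+(s)$. The open sets $\{f<\alpha_1\}$ cover $\K$, and a finite subcover gives $\WW$. \qed

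\subsection{Proof of Theorem~\ref{thm:main}(i)}

Lemma~\ref{lem:env}(a) gives $\alpha^\star\ge\inf\sigma$. For the converse, suppose that \eqref{eq:ul} holds with coefficient $\alpha$ on every member of $\KK$, and that $\sigma(\K)<\alpha_1<\alpha$ for some $\K\in\KK$. Take $s$ and $\WW$ from Lemma~\ref{lem:env}(b), and let $M_1$ be a common Lipschitz constant for $\WW$.

Let $m$ be large and $b=\lceil\sqrt m\rceil$. Let $X_0\in\K^{(m)}$ have all columns equal to $s$, and put $X=h(X_0)$. Choose $f\in\WW$ with $f(\bar X)<\alpha_1$. The average of $b$ random distinct columns of $X$ has mean squared distance at most $d/b$ from $\bar X$. Fix a set $J$ of $b$ columns whose average is within $\sqrt{d/b}$ of $\bar X$. Let $F\in\F_{dm}$ apply $f$ to the average of the columns in $J$.

For $y\sim D_f$, let $X^y$ have columns $y$ in $J$ and $s-\frac b{m-b}(y-s)$ elsewhere. If $s_i\in\{0,1\}$ then $y_i=s_i$, so $X^y$ lies in the cube for large $m$. Its row means are $s$, so $X^y\in\K^{(m)}$. Moreover $\E X^y=X_0$ and $\E F(X^y)=1$. Averaging \eqref{eq:ul} at the state $X_0$ over the comparators $X^y$ gives
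\[
\alpha\le F(X)\le\alpha_1+M_1\sqrt{d/b},
\]
which fails for large $m$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

We may assume $R,M_1>0$. Put $G=M_1\sqrt d$, so that $|v_b|\le KG$. Rounding changes $v_b$ by at most $GK\sqrt{K/T}$. Let $z$ be the best fixed action. Since $\alpha^\star\le\sigma(\K)$, Lemma~\ref{lem:env}(a) gives
\[
\mathcal R^j_{\alpha^\star}\le\sum_b\ip{v_b}{z-y_b}+\sum_b\ip{v_b}{y_b-x_b}+2RG\sqrt{KT}.
\]
By \eqref{eq:ip}, $|y_{b+1}-z|^2\le|y_b-z|^2-2\eta_0\ip{v_b}{z-y_b}+\eta_0^2K^2G^2$. So the first sum is at most $2R^2/\eta_0+\eta_0TKG^2/2=\frac52RG\sqrt{KT}$. The second is at most $TG\sqrt{3\epsilon}=\sqrt3RG\sqrt{KT}$. The three terms add up to less than $7RG\sqrt{KT}$.

Each block sends $2(N-1)$ vectors of $d$ integers of magnitude at most $N\sqrt{T/K}$. Finally, $|x_b-y_b-\eta_0v_b|\le(\sqrt3+1)\sqrt\epsilon$, so each of the $T/K$ updates makes $O(T/K)$ LOO calls. \qed

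\section{Proof of Theorem~\ref{thm:lift}}
\label{apdx:lift}

We first define members $\Phi(\cdot,\rho)$ of $\F_{dm}$ in which peak $\ell$ has strength $\rho_\ell$ and only boundedly many strengths are nonzero. We then let $\rho$ depend slowly on the point, and show that this changes the first two derivatives very little. The last step removes the remaining error.

\subsection{Auxiliary variables and lemmas}

Let $M_1$ and $M_2$ bound $|\nabla f|$ and the operator norm of $\nabla^2f$ on $Q_d$, for all $f\in\WW$. The construction has two parameters, $\lambda\in[\frac12,1)$ and $\eta\in(0,\frac12)$, chosen in this order. \emph{The letter $C$ denotes constants that may depend on $d,s,\WW,\gamma,\lambda$, but not on $\eta$, $m$, $L$ or $S$.} Put
\[
C_1=d\max_{b\ge1}b\lambda^b,\quad \tau=\eta e^{-1/\eta},\quad k=\lceil2C_1/\tau\rceil,\quad \xi=\Big(\frac{\tau}{8d2^k}\Big)^{1/2},\quad q=k\big(\lfloor d/\xi^2\rfloor+1\big).
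\]

\paragraph{A nearly independent family.}
Let $\mu_i$ denote the product Bernoulli$(s_i)$ measure. We choose $Y^1,\dots,Y^L\in\{0,1\}^{d\times m}$ with the following property. For every row $i$, every $A\subseteq[L]$ with $|A|\le q$, and every $\omega\in\{0,1\}^A$, the cell
\[
E_i(\omega)=\{u\in[m]:Y^\ell_i(u)=\omega_\ell\text{ for all }\ell\in A\}
\]
has size between $(1-\eta)m\mu_i(\omega)$ and $(1+\eta)m\mu_i(\omega)$.

To obtain such a family, draw all entries of row $i$ independently with mean $s_i$. The nonzero numbers $\mu_i(\omega)$ are bounded below by some $\mu_0>0$ that does not depend on $m$. By the Chernoff bound, each of the at most $d(2L+1)^q$ requirements fails with probability at most $2e^{-\eta^2\mu_0m/3}$. So the family exists for large $m$, with $L=\lceil2^{cm}\rceil$ and $c>0$ small.

The row means of $Y^\ell$ are within $\eta$ of $s$. Raising or lowering entries gives $P^\ell$ in the cube with row means exactly $s$ and
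\begin{equation}\label{eq:PY}
\|P^\ell-Y^\ell\|^2\le\|P^\ell-Y^\ell\|_1\le d\eta .
\end{equation}

\paragraph{Fourier coefficients.}
Let $\chi_i(z)=(z-s_i)/\sqrt{s_i(1-s_i)}$, and let $\chi_i=0$ if $s_i\in\{0,1\}$. For $U\in\R^{d\times m}$, $B\subseteq[L]$, $|A|\le q$ and $\mu_i(\omega)>0$, define
\[
\hat U_i(B)=\frac1{(1+\eta)m}\sum_uU_i(u)\prod_{\ell\in B}\chi_i(Y^\ell_i(u)),\qquad
U^A_i(\omega)=\frac{\sum_{u\in E_i(\omega)}U_i(u)}{(1+\eta)m\mu_i(\omega)} .
\]
The numbers $\hat U_i(B)$ with $B\subseteq A$ are exactly the Fourier coefficients of $U_i^A$ under $\mu_i$. Each $U^A_i(\omega)$ is a combination of entries of $U$ with nonnegative weights of sum at most one. By Parseval's identity and Jensen's inequality,
\begin{equation}\label{eq:bessel}
\sum_{B\subseteq A}|\hat U(B)|^2\le\|U\|^2\qquad(|A|\le q),
\end{equation}
where $\hat U(B)=(\hat U_i(B))_{i\le d}$.

\paragraph{Influences.}
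For $X$ in the cube, call a pair $(i,B)$ \emph{heavy} if $1\le|B|\le k$ and $|\hat X_i(B)|\ge\xi$. Any $\lfloor d/\xi^2\rfloor+1$ heavy pairs would involve at most $q$ indices and would contradict \eqref{eq:bessel}, because $\|X\|^2\le d$. So there are fewer heavy pairs than that, and \eqref{eq:bessel} applies to all of them together:
\begin{equation}\label{eq:heavy}
\sum_{(i,B)\text{ heavy for }X}\hat U_i(B)^2\le\|U\|^2\qquad\text{for every }U .
\end{equation}
Fix an even $C^2$ function $\psi$ that vanishes on $[-\xi,\xi]$, with $0\le\psi''\le2$ everywhere and $\psi''=2$ on $[2\xi,\infty)$. Then
\begin{equation}\label{eq:psi}
0\le\psi(z)\le z^2\le2\psi(z)+8\xi^2,\qquad\psi'(z)^2\le4\psi(z).
\end{equation}
Define
\[
I_\ell(X)=\sum_i\sum_{B\ni\ell,\ |B|\le k}\lambda^{|B|}\psi(\hat X_i(B)),\qquad J_\ell(X)=2I_\ell(X)+\tau,\qquad A(X)=\{\ell:I_\ell(X)\ge\tau\}.
\]
By \eqref{eq:heavy}, $\sum_\ell I_\ell(X)\le C_1$, and so $|A(X)|\le k/2$. For every $A$ with $|A|\le k$, inequality \eqref{eq:psi} and the choices of $\xi$ and $k$ give
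\begin{equation}\label{eq:J}
\sum_{B:\ \ell\in B\subseteq A}\lambda^{|B|}|\hat X(B)|^2\le J_\ell(X)\quad(\ell\in A),\qquad\sum_{\ell\in A}J_\ell(X)\le2C_1+k\tau\le C .
\end{equation}

\subsection{Functions with fixed strengths}

Fix $f\in\WW$ and let $y^1,\dots,y^L$ be independent samples from $D_f$. Let $\rho\in[0,\lambda]^L$ be supported in a set $A$ with $|A|\le k$. Define
\[
(T_\rho X)_i=\sum_{B\subseteq A}\rho^B\hat X_i(B)\chi_{i,B},\qquad\Phi(X,\rho)=\E f(T_\rho X),
\]
where $\rho^B=\prod_{\ell\in B}\rho_\ell$ and $\chi_{i,B}=\prod_{\ell\in B}\chi_i(y_i^\ell)$. Enlarging $A$ does not change these definitions. Equivalently,
\begin{equation}\label{eq:T}
(T_\rho X)_i=\E_\omega X^A_i(\omega),\qquad\omega_\ell\sim\text{Bernoulli}\big(s_i+\rho_\ell(y_i^\ell-s_i)\big)\text{ independently}.
\end{equation}
Thus $T_\rho$ is a random nonnegative matrix that maps the cube into $Q_d$. It follows that
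\begin{equation}\label{eq:inclass}
\Phi(\cdot,\rho)\in\F_{dm}.
\end{equation}

For a random vector write $\|Z\|_*=(\E|Z|^2)^{1/2}$. For fixed $i$ the variables $\chi_{i,B}$ are orthogonal. They satisfy $\E\chi_{i,B}^2\le1$, since $\operatorname{Var}(y^\ell_i)\le s_i(1-s_i)$. So $\|T_\rho U\|_*\le\|U\|$ by \eqref{eq:bessel}. For $\zeta\in\R^A$, put $[\zeta]^2=\sum_\ell\zeta_\ell^2J_\ell(X)$. We write $\partial_U$ and $\partial_\zeta$ for directional derivatives in $X$ and in $\rho$.

\begin{lemma}\label{lem:frozen}
At every such $(X,\rho)$,
\[
|\partial_\zeta\Phi|\le C\sum_\ell|\zeta_\ell|J_\ell(X)\le C[\zeta],\qquad|\partial_\zeta\partial_U\Phi|\le C[\zeta]\,\|U\|,\qquad|\partial_\zeta^2\Phi|\le C[\zeta]^2 .
\]
\end{lemma}

\begin{proof}
Put $Z=T_\rho X$, $V=T_\rho U$ and $W=\partial_\zeta Z$. Let $Z_\ell,V_\ell,W_\ell$ be their derivatives in $\rho_\ell$, for $\ell\in A$. We use orthogonality, Cauchy--Schwarz over the elements of $B$, the bounds \eqref{eq:bessel} and \eqref{eq:J}, and the fact that $b^2\lambda^b$ is bounded. With all sums over $B\subseteq A$, this gives
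\begin{align*}
\|Z_\ell\|_*^2&\le\sum_{B\ni\ell}\lambda^{2|B|-2}|\hat X(B)|^2\le CJ_\ell,\\
\sum_\ell\|V_\ell\|_*^2&\le\sum_B|B|\lambda^{2|B|-2}|\hat U(B)|^2\le C\|U\|^2,\\
\|W\|_*^2&\le\sum_B|B|\lambda^{2|B|-2}|\hat X(B)|^2\sum_{\ell\in B}\zeta_\ell^2\le C[\zeta]^2,\\
\sum_\ell\|W_\ell\|_*^2&\le\sum_B|B|^2\lambda^{2|B|-4}|\hat X(B)|^2\sum_{\ell\in B}\zeta_\ell^2\le C[\zeta]^2 .
\end{align*}

Let $\E_\ell$ average over $y^\ell$ alone. Then $\E_\ell Z\in Q_d$ and $Z-\E_\ell Z=\rho_\ell Z_\ell$. So every random vector $\Xi$ with $\E_\ell\Xi=0$ satisfies
\begin{equation}\label{eq:cancel}
|\E\ip{\nabla f(Z)}\Xi|=|\E\ip{\nabla f(Z)-\nabla f(\E_\ell Z)}\Xi|\le C\sqrt{J_\ell}\,\|\Xi\|_* .
\end{equation}
This applies to $\Xi=Z_\ell,V_\ell,W_\ell$, because each of their terms contains a factor $\chi_i(y_i^\ell)$. By the chain rule,
\begin{align*}
\partial_\zeta\Phi&=\sum_\ell\zeta_\ell\,\E\ip{\nabla f(Z)}{Z_\ell},\\
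\partial_\zeta\partial_U\Phi&=\E\ip W{\nabla^2f(Z)V}+\sum_\ell\zeta_\ell\,\E\ip{\nabla f(Z)}{V_\ell},\\
\partial_\zeta^2\Phi&=\E\ip W{\nabla^2f(Z)W}+\sum_\ell\zeta_\ell\,\E\ip{\nabla f(Z)}{W_\ell}.
\end{align*}
The claims follow from \eqref{eq:cancel}, the four bounds above, and Cauchy--Schwarz over $\ell$. The inequality $\sum_\ell|\zeta_\ell|J_\ell\le C[\zeta]$ uses the second part of \eqref{eq:J}.
\end{proof}

\subsection{Switching the peaks on}

Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $w(I)=\lambda\phi(\eta\ln(I/\tau))$ and $w(0)=0$. Then
\begin{equation}\label{eq:w}
w=0\text{ on }[0,\tau],\qquad w=\lambda\text{ on }[\eta,\infty),\qquad I|w'(I)|+I^2|w''(I)|\le C\eta .
\end{equation}
For $S\subseteq[L]$, let $\rho_\ell(X)=w(I_\ell(X))$ if $\ell\in S$, and $\rho_\ell(X)=0$ otherwise. Define
\[
G(X)=G_{f,S}(X)=\Phi(X,\rho(X)).
\]
Near any $X$, the strengths are supported in the fixed set $A(X)$. Hence $G$ is $C^2$.

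\begin{lemma}\label{lem:switch}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Fix $X$ and let $F=\Phi(\cdot,\rho(X))$. For every $U$,
\[
|\partial_UG(X)-\partial_UF(X)|\le C\eta\|U\|,\qquad|\partial_U^2G(X)-\partial_U^2F(X)|\le C\eta\|U\|^2 .
\]
\item For any two points $X,X'$ there is $F\in\F_{dm}$ such that, at both points, $|G-F|\le C\eta$ and $|\partial_UG-\partial_UF|\le C\eta\|U\|$ for every $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Dots denote derivatives along $X+tU$ at $t=0$. Let $a_\ell$ be the sum of $\lambda^{|B|}\hat U_i(B)^2$ over the pairs $(i,B)$ that are heavy for $X$ and have $\ell\in B$. By \eqref{eq:heavy}, $\sum_\ell a_\ell\le C\|U\|^2$. By \eqref{eq:psi} and Cauchy--Schwarz, $\dot I_\ell^2\le4I_\ell a_\ell$. Also $|\ddot I_\ell|\le2a_\ell$.

If $I_\ell<\tau$, then $\dot\rho_\ell=\ddot\rho_\ell=0$. Otherwise $J_\ell\le3I_\ell$, and \eqref{eq:w} gives $\dot\rho_\ell^2J_\ell\le C\eta^2a_\ell$ and $|\ddot\rho_\ell|J_\ell\le C\eta a_\ell$. Therefore
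\[
[\dot\rho]\le C\eta\|U\|,\qquad\sum_\ell|\ddot\rho_\ell|J_\ell\le C\eta\|U\|^2 .
\]
The two differences in (a) equal $\partial_{\dot\rho}\Phi$ and $2\partial_{\dot\rho}\partial_U\Phi+\partial^2_{\dot\rho}\Phi+\partial_{\ddot\rho}\Phi$. Lemma~\ref{lem:frozen} bounds both.

(b) Let $\rho^*$ be the entrywise maximum of $\rho(X)$ and $\rho(X')$. It is supported in $A(X)\cup A(X')$, which has at most $k$ elements. Take $F=\Phi(\cdot,\rho^*)$ and put $\zeta=\rho^*-\rho(X)$.

If $\zeta_\ell>0$, then $I_\ell(X')>I_*:=\max\{I_\ell(X),\tau\}$, and \eqref{eq:w} gives $\zeta_\ell\le C\eta\ln(I_\ell(X')/I_*)$. Since $J_\ell(X)\le3I_*$ and $\ln^2z\le z$ for $z\ge1$, we get $\zeta_\ell^2J_\ell(X)\le C\eta^2I_\ell(X')$. Summing over $\ell$ gives $[\zeta]\le C\eta$.

Now integrate the first two bounds of Lemma~\ref{lem:frozen} from $\rho(X)$ to $\rho^*$, with $X$ fixed, and use (a). This proves the claim at $X$. The argument at $X'$ is symmetric.
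\end{proof}

\subsection{Bounds on the switched functions}

\begin{lemma}\label{lem:G}
For every $\varepsilon_0>0$, the parameters $\lambda$ and $\eta$ can be chosen so that every $G=G_{f,S}$ has the following properties.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $0\le G\le\max f$, and $G$ is $(M_1+1)$-Lipschitz for $\|\cdot\|$.
\item $G(P^\ell)\ge1-\varepsilon_0$ for $\ell\in S$.
\item $G(X)\le f(\bar X)+\frac12M_2v_S(X)+\varepsilon_0$. Here $v_S$ does not depend on $f$, and $\sum_jv_{S_j}(X)\le d$ for pairwise disjoint sets $S_j$.
\item If $\gamma=1$, then $\partial_U^2G\le\varepsilon_0\|U\|^2$ for all $U\ge0$.
\item If $\F=\MC^\gamma$, then $G(X')\ge G(X)-\varepsilon_0$ whenever $X\le X'$.
\item Let $\F=\MC^\gamma$, $X\le X'$ and $U=X'-X$. Then
\begin{align*}
G(X')-G(X)&\le\gamma^{-1}\partial_UG(X)+\varepsilon_0\|U\|_1&&\text{if }\partial_UG(X)\ge0,\\
G(X')-G(X)&\ge\gamma\,\partial_UG(X')-\varepsilon_0\|U\|_1&&\text{if }\partial_UG(X')\ge0 .
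\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\lambda$ with $M_1\sqrt d(1-\lambda)\le\varepsilon_0/2$. We show that each property holds for all small $\eta$. Properties (G1), (G4) and (G5) follow from Lemma~\ref{lem:switch}(a), \eqref{eq:inclass}, and $\|T_\rho U\|_*\le\|U\|$.

(G2) Let $X=Y^\ell$ and $A=A(X)\cup\{\ell\}$. The bounds on the cell sizes give $|X^A_i(\omega)-\omega_\ell|\le2\eta$. Suppose that some $s_i$ lies in $(0,1)$. Then $\hat X_i(\{\ell\})\ge\sqrt{s_i(1-s_i)}-2\eta$. Since $\xi\to0$ with $\eta$, we have $I_\ell(X)\ge\eta$ for small $\eta$, and so $\rho_\ell(X)=\lambda$. By \eqref{eq:T}, each entry of $T_{\rho(X)}X$ is then within $1-\lambda+2\eta$ of the corresponding entry of $y^\ell$. If $s\in\{0,1\}^d$, the same holds because $y^\ell=s$. Hence
\[
G(Y^\ell)\ge\E f(y^\ell)-M_1\sqrt d(1-\lambda+2\eta).
\]
Now use \eqref{eq:witness}, \eqref{eq:PY} and (G1).

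(G3) Let $v_S(X)$ be the sum of $|\hat X(B)|^2$ over nonempty $B\subseteq A(X)\cap S$. For disjoint sets $S_j$ these index families are disjoint, so \eqref{eq:bessel} gives $\sum_jv_{S_j}(X)\le d$. The vector $Z=T_{\rho(X)}X$ has mean $\bar X/(1+\eta)$ and satisfies $\|Z-\E Z\|_*^2\le v_S(X)$. Taylor's formula at the mean gives $G(X)\le f(\bar X)+C\eta+\frac12M_2v_S(X)$.

(G6) Let $\pi$ be the least nonzero number among the $s_i$ and $1-s_i$. The general hypercontractivity theorem \citep[Chapter~10]{od14} states the following, in any number of variables. If $r>2$ and $\lambda\le(r-1)^{-1/2}\pi^{1/2-1/r}$, then the noise operator with parameter $\lambda$ is a contraction from $L^{r/(r-1)}(\mu_i)$ to $L^2(\mu_i)$. Since $\lambda<1$, we can fix such an $r$. Put $\kappa=1-2/r>0$.

The function $U_i^A$ has values in $[0,1]$ and mean at most $\bar U_i$. Therefore
\[
\|T_\rho U\|_*^2\le\sum_i\sum_{B\subseteq A}\lambda^{2|B|}\hat U_i(B)^2\le\sum_i\bar U_i^{1+\kappa}\le\|U\|_1^{1+\kappa}.
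\]
Since $\|U\|^2\le\|U\|_1$, Lemma~\ref{lem:switch}(a) gives $|\partial^2_UG|\le(M_2\|U\|_1^\kappa+C\eta)\|U\|_1$ everywhere. Fix $\delta_0>0$, independent of $\eta$, with $M_2\delta_0^\kappa\le\varepsilon_0$.

Suppose that $\|U\|_1\le\delta_0$. For small $\eta$, Taylor's formula shows that $G(X')-G(X)$ is within $\varepsilon_0\|U\|_1$ of both $\partial_UG(X)$ and $\partial_UG(X')$. This implies (G6).

Suppose that $\|U\|_1>\delta_0$. Apply \eqref{eq:uc} to the function $F$ of Lemma~\ref{lem:switch}(b). Both inequalities then hold for $G$ with error $C\eta$, which is at most $\varepsilon_0\delta_0$ for small $\eta$.
\end{proof}

\subsection{Final construction}

Let $G_S=\min_{f\in\WW}G_{f,S}$. In each case below we define a nonnegative Lipschitz function $H$ that satisfies the hypotheses of Lemma~\ref{lem:smooth}. For $V$ in the cube, let $\Pi_V(X)=V+(\one-V)\odot X$. This affine map is a contraction with nonnegative linear part. As $V$ varies, $\Pi_V(X)$ ranges over all points $X'\ge X$ of the cube.

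\paragraph{Case $\F=\UC$.}
Put $H(X)=G_S(X)+\varepsilon_0(d-\|X\|^2)$. By (G4), $H$ is a minimum of functions that are concave on segments with comparable endpoints. So $H$ is concave on those segments, and \eqref{eq:ae} holds wherever $H$ is differentiable.

\paragraph{Case $\F=\MC^1$.}
Let $H'$ be the function of the previous case, and put $H=\min_VH'\circ\Pi_V$. Each $H'\circ\Pi_V$ is concave on segments with comparable endpoints, so $H$ is too. Since $H(X)=\min_{X'\ge X}H'(X')$, the function $H$ is nondecreasing.

\paragraph{Case $\F=\MC^\gamma$ with $\gamma<1$.}
Put $H_0=\min_{f,V}G_{f,S}\circ\Pi_V$, which is nondecreasing and Lipschitz. Let $X$ be an interior point where $H_0$ is differentiable, and let $g=G_{f,S}\circ\Pi_V$ attain the minimum at $X$. Then $g\ge H_0$ with equality at $X$, so $\nabla g(X)=\nabla H_0(X)\ge0$. Hence (G6) applies at $\Pi_V(X)$ with increment $(\one-V)\odot U$. For $U\ge0$ it gives
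\begin{align*}
H_0(X+U)-H_0(X)&\le g(X+U)-g(X)\le\gamma^{-1}\partial_UH_0(X)+\varepsilon_0\|U\|_1,\\
H_0(X)-H_0(X-U)&\ge g(X)-g(X-U)\ge\gamma\,\partial_UH_0(X)-\varepsilon_0\|U\|_1 .
\end{align*}
Put $H(X)=H_0(X)+a\|X\|_1$ with $a=\varepsilon_0/(1-\gamma)$. The added term is linear on the cube. Since $a+\varepsilon_0\le a/\gamma$ and $a-\varepsilon_0=\gamma a$, the function $H$ satisfies \eqref{eq:ae}.

\medskip
In all three cases $|H-G_S|\le C'\varepsilon_0$, where $C'$ depends only on $d$ and $\gamma$. In the monotone cases this uses (G5). For small $\varepsilon_0$, (G1) shows that $H\le\max_{f\in\WW}\max f+1$ and that $H$ is $(M_1+2)$-Lipschitz.

Let $H_S\in\F_{dm}$ be a $C^\infty$ function within $\varepsilon_0$ of $H$, given by Lemma~\ref{lem:smooth}. Choose $\varepsilon_0\le\varepsilon/(C'+2)$. Then (G2) gives part (b) of the theorem. Taking the minimum of (G3) over $f$ and averaging over $j$ gives part (c). Parts (a) and (c) both hold with
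\[
C_0=\max\Big\{\max_{f\in\WW}\max f+1,\ M_1+2,\ \tfrac12M_2d\Big\},
\]
which does not depend on $\varepsilon$. \qed

\section{Proofs of Corollaries~\ref{cor:mono} and~\ref{cor:non}}
\label{apdx:apps}

We use two results of \citet{pa24}, restated in the appendix of \citet{lu25}. For $\MC^\gamma_d$, inequality \eqref{eq:ul} holds for all $x,y\in Q_d$ with $h(x)=x$ and $\alpha=1-e^{-\gamma}$. For $\UC_d$ and any $z\in\K$, it holds with $h(x)=(x+z)/2$ and $\alpha=(1-\|z\|_\infty)/4$. These give the lower bounds in part (a) of both corollaries.

For the parts (b) we use the measured greedy path of \citet{fns11}, which \citet{lu26dc} used for linearization. Let $x(t)=\one-e^{-ts}$ entrywise, so that $\dot x=(\one-x)\odot s$. For $\gamma=1$ and $\E y=s$, inequality \eqref{eq:uc} gives
\begin{equation}\label{eq:path}
\tfrac{d}{dt}f(x)\ge\E f\big(y+x\odot(\one-y)\big)-f(x).
\end{equation}

\paragraph{Corollary~\ref{cor:mono}(a).}
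Fix $\delta\in(0,\frac12)$ and $d>1/\delta$. Choose $\varphi\in C^1[0,1]$ with $\varphi(0)=0$ and $\gamma\le\varphi'\le1$, such that $\varphi'=\gamma$ on $[0,\delta]$ and $\varphi'=1$ on $[2\delta,1]$. Let $s=\one/d$. Given a feasible $x$, let $J=\{i:x_i\le\delta\}$, so that $|J|\ge d-1/\delta$. Put $f(z)=1-\prod_{i\in J}(1-\varphi(z_i))$.

For $z\le z'$ we have $\nabla f(z)\ge\gamma\nabla f(z')\ge0$, so $f\in\MC_d^\gamma$. Taking $y$ to be a uniformly random standard basis vector gives $f^+(s)\ge(1-2\delta)(1-\frac1{\delta d})$. On the other hand, $f(x)\le1-e^{-\gamma/(1-\delta)}$. Let $d\to\infty$ and then $\delta\to0$.

\paragraph{Corollary~\ref{cor:mono}(b).}
By monotonicity, \eqref{eq:path} gives $\frac d{dt}f(x)\ge f^+(s)-f(x)$. Hence $f(x(t))\ge(1-e^{-t})f^+(s)$. Take $t=-b\ln(1-1/b)$. By Jensen's inequality the mean entry of $x(t)$ is at most $1-e^{-t/b}=1/b$, so $x(t)$ is feasible. This proves the lower bound.

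For the upper bound let $s=\one/b$ and $d\ge b$. Given a feasible $x$, let $J$ index its $b$ smallest entries. Each of them is at most $\frac{d}{b(d-b+1)}$. The function $f(z)=1-\prod_{i\in J}(1-z_i)$ has $f^+(s)=1$, and $f(x)\le1-(1-1/b)^b+o(1)$ as $d\to\infty$.

\paragraph{Corollary~\ref{cor:non}(a).}
Let $\K\subset Q_2$ be the segment from $(0,p)$ to $s=(\delta,1-\delta)$, and let $f(z)=z_1(1-z_2)$. Then $f\in\UC_2$. Since $s=\delta(1,0)+(1-\delta)(0,1)$, we have $f^+(s)\ge\delta$. At the point $(1-t)(0,p)+ts$, the value of $f$ is
\[
t\delta\big((1-t)(1-p)+t\delta\big)\le\delta\Big(\frac{1-p}4+\delta\Big).
\]
So $\sigma(\K)\le(1-p)/4+\delta$ for every $\delta\in(0,1)$.

\paragraph{Corollary~\ref{cor:non}(b).}
Since $x(t)\le(1-e^{-t})\one$, the point $y+x\odot(\one-y)$ equals $e^{-t}y+(1-e^{-t})y'$ for some $y'\ge y$ in the cube. Its value is therefore at least $e^{-t}f(y)$. Now \eqref{eq:path} gives $\frac d{dt}(e^tf(x))\ge f^+(s)$, so $f(x(1))\ge f^+(s)/e$. The point $x(1)\le s$ is feasible, which proves the lower bound.

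For the upper bound we use \citet[Theorem~3.4]{ad26}. It states that for $d\ge4$, no map with $h(s)\le s$ satisfies \eqref{eq:ul} on $Q_d$ for all nonnegative $C^1$ DR-submodular functions with a coefficient above $2\sqrt3-3$. For each $s\in Q_d$, apply Lemma~\ref{lem:env}(a) to the box $\{x:0\le x\le s\}$ at the state $s$. This produces such a map with coefficient $\alpha^\star$, because these functions belong to $\UC_d$. \qed

\end{document}
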